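\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\B}{\overline B}
\newcommand{\s}{\mathfrak s}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Constant and Continuous Core Subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the sets that can be the core subdifferential of one
function at every point of a Banach space. A nonempty subset of the dual has
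this property if and only if it is a norm-closed, norm-separable affine
subspace. More generally, these are the only nonempty values of a core
subdifferential that depends continuously on the base point. In particular,
the core can equal the whole dual everywhere precisely when the dual is
separable, and in that case every real-valued lower semicontinuous function is
a uniform limit of functions with this property. The paper also characterizes
the sets of core subgradients common to all points, shows that a maximal core
need not give a uniform core ball anywhere, and proves a Frobenius criterion
for a smooth field of affine subspaces to be locally a core.
\end{abstract}

\section{Introduction}

A basic test of a generalized derivative is to ask when it can be constant.
A nonempty constant Fr\'echet subdifferential is a singleton. Larger
subdifferentials are much more flexible. Borwein and Wang \cite{BW} showed that
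the Clarke subdifferential of a generic nonexpansive function on a separable
Banach space is the dual ball at every point. Borwein, Moors and Wang
\cite{BMW} realized every nonempty weak-star compact convex subset of the dual
of such a space as a constant approximate subdifferential. See \cite{DF,DDT}
for later developments.

The present paper applies this test to the core subdifferential $\eth$ of
Voisei \cite{V}. A functional $p$ belongs to $\eth f(x)$ when
\[
 f(x)+\langle y-x,p\rangle\le f(y)+o(r_n)\qquad(\|y-x\|\le r_n)
\]
along some sequence $r_n\downarrow0$. For lower semicontinuous functions on
Banach spaces, the core lies in the graph closure of every abstract
subdifferential \cite[Theorem~5]{V}, so one might expect it to be as rigid as
the Fr\'echet subdifferential. On the other hand, different subgradients may
use different radii, so the core need not even be convex.

The answer differs from both of those above. For a Banach space $X$ and
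$\emptyset\ne K\subset X^*$, Theorem~\ref{thm:main} states that
\[
 \eth f\equiv K\ \text{ for some }f:X\to\R
 \quad\Longleftrightarrow\quad
 K\text{ is a norm-closed, norm-separable affine subspace}.
\]
The necessity holds for every nonempty value of a continuous core
(Theorem~\ref{thm:rigid}). No smoothness, separability or Asplund assumption
is placed on $X$. Taking $K=X^*$ gives a characterization of the Banach spaces
with separable dual.

The closest earlier work concerns two-sided derivatives along sequences of
scales, a subject going back to Marcinkiewicz \cite{Ma}. Dymond and Maleva
\cite{DM} study the set $\mathcal D_f(x)$ of such derivatives, which for real
$f$ is contained in $\eth f(x)$. They prove that, for a typical $1$-Lipschitz
map, it contains the unit ball of a prescribed separable subspace at residually
many points. In finite dimensions they obtain this at every point of a given
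$F_\sigma$ purely unrectifiable set. For the one-sided object considered here,
the conclusion holds at every point of the space, is an equality, and has a
converse. The functions involved are necessarily discontinuous unless $K$ is a
singleton. Separability also has a different origin. The set
$\mathcal D_f(x)$ is always separable \cite[Lemma~2.1]{DM}, whereas the norm of
$\ell_1(I)$, with $I$ uncountable, has a nonseparable core at every point.

There are three arguments. Separability follows from a nested-ball
construction related to the porosity method of Preiss and Zaj\'\i\v cek for
monotone operators \cite{PZ}. For the affine structure one would like to
differentiate along a curve of descent, but constructions of such curves for
general lower semicontinuous functions use compactness (see \cite{DIL}).
Instead we apply the idea of Riesz's rising sun lemma to finite chains in the
order underlying Ekeland's principle \cite{E}. Existence is proved by repeated
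rounding with a variable step. The remaining sections give comparisons,
examples, and applications to uniform core balls and to smooth cores.

\section{The core subdifferential and rigidity}

Unless stated otherwise, $X\ne\{0\}$ is a real Banach space, and all
topological notions in $X$ and $X^*$ refer to the norms. Closed balls are
written $\B(x;r)$, and $B_{X^*}$ is the closed dual unit ball. If $F$ is an
extended-real function on a metric space and $F(x)\in\R$, put
\[
 \omega_F(x;r):=F(x)-\inf_{\B(x;r)}F,\qquad
 \s F(x):=\liminf_{r\downarrow0}\frac{\omega_F(x;r)}r .
\]
The first quantity lies in $[0,+\infty]$ and is nondecreasing in $r$. The
second is the \emph{lower scale slope} of \cite{V}. We take the
characterization in \cite[Theorem~12]{V} as the definition of the core.

\begin{definition}[core subdifferential]
For a function $f:X\to\Rbar$ on a normed space, let
\[
 \eth f(x):=\{p\in X^*\mid \s(f-p)(x)=0\}
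\]
if $f(x)\in\R$, and let $\eth f(x):=\emptyset$ otherwise.
\end{definition}

If $\eth f(x)\ne\emptyset$, then $f$ is finite and lower semicontinuous
(l.s.c.) at $x$. The inequality
\begin{equation}\label{eq:lip}
 \s(f-p)(x)\le\s(f-q)(x)+\|p-q\|
\end{equation}
shows that $\eth f(x)$ is closed.

\begin{definition}[continuous core]
The map $\eth f$ is \emph{inner semicontinuous} at $x$ if
$\dist(p,\eth f(y))\to0$ as $y\to x$, for every $p\in\eth f(x)$. It is
\emph{continuous} on an open set $U$ if it is inner semicontinuous at each
point of $U$ and its graph over $U$ is closed in $U\times X^*$.
\end{definition}

This is continuity in the Painlev\'e--Kuratowski sense, with
$\dist(\cdot,\emptyset)=+\infty$. Constant cores are continuous. An
\emph{$f$-neighborhood} of $x$ is a set containing
$\{y\mid \|y-x\|<\eta,\ |f(y)-f(x)|<\eta\}$ for some $\eta>0$.

\begin{proposition}[countable covering]\label{prop:cover}
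Let $f$ be finite on a nonempty open set $U\subset X$, and let $m\ge1$ and
$0<\delta\le1$. Then
\[
 \bigl\{p\in mB_{X^*}\bigm|
 \s(f-p)(x)<\delta^2/(512m)\text{ for all }x\in U\bigr\}
\]
is covered by countably many sets of diameter at most $\delta$.
\end{proposition}

\begin{proof}
Put $\varepsilon:=\delta/16$ and $\theta:=\delta/(32m)$. Fix a ball
$\B(z_0;r_0)\subset U$ and let $r_k:=\theta^kr_0$. We define a tree with root
$(0,z_0)$. To a node $(k,z)$ associate the set
\[
 P_{k,z}:=\{q\in mB_{X^*}\mid
 \omega_{f-q}(x;r_k)\le\varepsilon r_k
 \text{ for some }x\in\B(z;r_{k+1})\}.
\]
Call the node \emph{thin} if $P_{k,z}$ is empty or has diameter at most
$\delta$. Its only child is then $(k+1,z)$. Otherwise choose
$q_+,q_-\in P_{k,z}$ and a unit vector $v$ with
$\langle v,q_+-q_-\rangle>\delta$, and let the children be
$(k+1,z\pm r_kv/2)$. The tree is countable, and the balls $\B(z;r_k)$ decrease
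along each branch.

Let $p\in mB_{X^*}$ lie outside $P_{k,z}$ for every thin node. We claim that
each node $(k,z)$ has a child $(k+1,z')$ such that
\begin{equation}\label{eq:bad}
 \omega_{f-p}(u;r_k)>\varepsilon r_k\qquad(u\in\B(z';r_{k+1})).
\end{equation}
For a thin node this is the statement $p\notin P_{k,z}$. For any other node,
one of $\langle v,q_+-p\rangle$ and $\langle-v,q_--p\rangle$ exceeds
$\delta/2$. By symmetry assume the first does, and take $z':=z+r_kv/2$. Choose
$x\in\B(z;r_{k+1})$ with $\omega_{f-q_+}(x;r_k)\le\varepsilon r_k$. For
$u\in\B(z';r_{k+1})$ we have $\|u-x-r_kv/2\|\le2\theta r_k$, and in particular
$\|u-x\|\le r_k$. Hence
\[
 \omega_{f-p}(u;r_k)+\omega_{f-q_+}(x;r_k)
 \ge\langle u-x,q_+-p\rangle
 >(\delta/4-4m\theta)r_k=2\varepsilon r_k,
\]
which proves \eqref{eq:bad}.

Follow these children from the root. By completeness the corresponding balls
have a common point $u\in U$. For $r_{k+1}\le r\le r_k$ we get
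$\omega_{f-p}(u;r)\ge\varepsilon r_{k+1}\ge\varepsilon\theta r$. Thus
$\s(f-p)(u)\ge\varepsilon\theta=\delta^2/(512m)$. The sets attached to the
thin nodes therefore form the required cover.
\end{proof}

\begin{proposition}[extrapolation]\label{prop:extra}
Let $f$ be finite and l.s.c.\ near $x_0\in X$. Let $p\in X^*$,
$q\in\eth f(x_0)$, $t>1$, and $w:=p+t(q-p)$. Suppose that $\s(f-w)>c>0$ on an
$f$-neighborhood $W$ of $x_0$. Then there is $\bar x\in W$ with
\[
 (t-1)\,\s(f-p)(\bar x)\ge c/4 .
\]
\end{proposition}

\begin{proof}
Put $G:=f-w$, $F:=(t-1)(f-p)$, and $L:=(t-1)\|w-p\|$. Then
\begin{equation}\label{eq:FG}
 F+G=t(f-q),\qquad F=(t-1)G+(t-1)(w-p).
\end{equation}
We shall move from $x_0$ so that $G$ decreases, and reach a point from which
$F$ decreases at every small scale when the steps are retraced.

\emph{Step 1: an order.}
Since $f$ is l.s.c.\ and $q\in\eth f(x_0)$, there is $R_0>0$ such that $f$ is
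finite, l.s.c.\ and bounded below on $\B(x_0;R_0)$, and
\begin{equation}\label{eq:R0}
 A:=\{x\in\B(x_0;R_0)\mid G(x)\le G(x_0)\}\subset W,\qquad
 \omega_{F+G}(x_0;R_0)\le cR_0/4 .
\end{equation}
Order $\B(x_0;R_0)\times[0,R_0]$ by
\[
 (x,s)\preceq(y,s')\quad\Longleftrightarrow\quad
 \|y-x\|\le s'-s\ \text{ and }\ G(y)\le G(x)-c(s'-s).
\]
The second coordinate is called time. Let $\Omega$ be the set of points
$z\succeq(x_0,0)$, so that $\Omega\subset A\times[0,R_0]$, and define
$h(x,s):=F(x)-cs/2$. We need three facts.
\begin{enumerate}[label=(\roman*)]
\item If $(x,s)\in\Omega$ and $s<s'\le R_0$, then $(x,s)\preceq(y,s')$ for
some $y$.
\item If $(x,s)\preceq(y,s')$, then $h(y,s')\le h(x,s)+L(s'-s)$.
\item If $(y,R_0)\in\Omega$, then $h(y,R_0)\ge h(x_0,0)+cR_0/4$.
\end{enumerate}
For (i), apply Ekeland's principle on $\B(x;s'-s)\subset\B(x_0;R_0)$. It gives
a point $y$ that minimizes $G+c\|\cdot-y\|$ on this ball and satisfies
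$G(y)+c\|y-x\|\le G(x)$. Since $y\in A\subset W$, we have $\s G(y)>c$, so $y$
is not interior to the ball. Thus $\|y-x\|=s'-s$, proving (i). Fact (ii)
follows from the second identity in \eqref{eq:FG}. Fact (iii) follows from
\eqref{eq:R0} and $G(y)\le G(x_0)-cR_0$.

\emph{Step 2: chains.}
Choose integers $N_n\ge2$ with $\sum_{n\ge0}(2L+1)/N_n\le c/4$, and set
\[
 R_{n+1}:=R_n/N_n,\qquad b_0:=c/4,\qquad b_{n+1}:=b_n-(2L+1)/N_n>0 .
\]
A \emph{chain} is a finite increasing sequence in $\Omega$. Its \emph{height}
is the maximum of $h$ on it, and its \emph{mesh} is its largest time increment.
An \emph{$n$-block} is a chain of total duration $R_n$ and mesh at most
$R_{n+1}$.

We construct chains $C_n$ from $(x_0,0)$ to points $z_n=(x_n,s_n)$, with
$s_n+R_n\le R_0$ and with heights $H_n$, such that the following hold.
\begin{description}
\item[{\rm(A$_n$)}] Every $n$-block starting at $z_n$ has height at least
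$H_n+b_nR_n$.
\item[{\rm(B$_n$)}] $C_{n+1}$ is $C_n$ followed by a chain of mesh at most
$R_{n+2}$, and
\[
 s_n+R_{n+1}\le s_{n+1}\le s_n+R_n-R_{n+1},\qquad
 H_{n+1}+LR_{n+1}<H_n+b_nR_n .
\]
\end{description}
The one-point chain $C_0$ satisfies (A$_0$) by (iii). Suppose (A$_n$) holds,
and write $N=N_n$ and $R=R_{n+1}$. Using (i), append to $C_n$ consecutive
$(n+1)$-blocks $Q_1,\dots,Q_N$. Choose each of them with height within $R/N$
of the infimum over all $(n+1)$-blocks with the same initial point. This
infimum is finite, being at least the value of $h$ at that point.

Let $M_i$ be the height of $C_nQ_1\cdots Q_i$, so $M_0=H_n$. Since
$Q_1\cdots Q_N$ is an $n$-block, (A$_n$) and (ii) give
\[
 M_N\ge M_0+b_nNR,\qquad M_1\le M_0+LR .
\]
Let $j\le N$ be the least index with $M_j\ge M_0+(b_nN-L)R$. Because
$b_nN>2L$, we have $j\ge2$ and $M_j-M_1\ge(b_nN-2L)R$. Hence some $i$ with
$1\le i<j$ satisfies
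\[
 M_{i+1}-M_i\ge(b_n-2L/N)R>0 .
\]
In particular, $M_{i+1}$ is the height of $Q_{i+1}$. Put
$C_{n+1}:=C_nQ_1\cdots Q_i$. By the choice of $Q_{i+1}$, every $(n+1)$-block
starting at $z_{n+1}$ has height at least
$M_{i+1}-R/N\ge H_{n+1}+b_{n+1}R$. This is (A$_{n+1}$). Property (B$_n$)
follows from $1\le i<j\le N$ and the minimality of $j$.

\emph{Step 3: the limit point.}
The times $s_n$ increase to some $\bar s$, and $\bar s\le s_n+R_n$ for every
$n$. The sequence $(x_n)$ is Cauchy; call its limit $\bar x$. Lower
semicontinuity of $G$ gives $z_n\preceq\bar z:=(\bar x,\bar s)$ for all $n$.
In particular, $\bar x\in W$. Although $h$ may be discontinuous, we claim that
\begin{equation}\label{eq:record}
 h(\bar z)\ge\sup_nH_n .
\end{equation}
Form an $n$-block by following $C_{n+1}$ from $z_n$ to $z_{n+1}$, taking one
step to $\bar z$, and continuing by (i) until time $s_n+R_n$. The step to
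$\bar z$ is allowed because $\bar s-s_{n+1}\le R_{n+1}$. Up to and including
$\bar z$, the values of $h$ are at most $H_{n+1}+LR_{n+1}<H_n+b_nR_n$. By
(A$_n$), the block therefore has a point $z\succeq\bar z$ with
$h(z)\ge H_n+b_nR_n$. Now (ii) gives $h(\bar z)\ge H_n-LR_n$. Since $(H_n)$ is
nondecreasing and $R_n\to0$, \eqref{eq:record} follows.

Finally let $0<r<\bar s$, and let $(x,s)$ be the first point of
$\bigcup_nC_n$ with $\bar s-s\le r$. The step ending at $(x,s)$ lies between
$z_n$ and $z_{n+1}$ for some $n$, so its duration is at most
$R_{n+2}\le s_{n+2}-s_{n+1}\le\bar s-s$. Consequently $r<2(\bar s-s)$. Since
$\|x-\bar x\|\le r$, \eqref{eq:record} yields
\[
 \omega_F(\bar x;r)\ge F(\bar x)-F(x)\ge c(\bar s-s)/2>cr/4 .
\]
Thus $\s F(\bar x)\ge c/4$.
\end{proof}

\begin{theorem}[rigidity]\label{thm:rigid}
Let $X$ be a Banach space and let $f:X\to\Rbar$.
\begin{enumerate}[label=\textup{(\alph*)}]
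\item If $\eth f$ is inner semicontinuous at $x$, then $\eth f(x)$ is
separable.
\item If $\eth f$ is continuous on an open set $U$, then for each $x\in U$ the
set $\eth f(x)$ is empty or a closed separable affine subspace.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $\eth f(x)\ne\emptyset$, so that $f$ is finite near $x$. Fix
$m\in\mathbb N$ and $0<\delta\le1$. By \eqref{eq:lip}, each
$p\in\eth f(x)\cap mB_{X^*}$ satisfies $\s(f-p)<\delta^2/(512m)$ on the open
ball of radius $1/k$ about $x$, for all large $k$. Apply
Proposition~\ref{prop:cover} to these balls and take the union over $k$ and
$m$. This covers $\eth f(x)$ by countably many sets of diameter at most
$\delta$, and $\delta$ is arbitrary.

(b) Replace $U$ by its open subset on which $\eth f\ne\emptyset$. Then $f$ is
finite and l.s.c.\ on $U$. Its graph is a $G_\delta$ set, being described by
$x\in U$ and $a-1/k<f(x)\le a$ for all $k$. Fix $t>1$, write
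$w(p,q):=p+t(q-p)$, and consider
\[
 \Gamma:=\{(x,f(x),p,q)\mid
 x\in U,\ p,q\in\eth f(x),\ w(p,q)\notin\eth f(x)\}.
\]
Since $\eth f$ has closed graph, $\Gamma$ is a $G_\delta$ subset of
$X\times\R\times X^*\times X^*$ and hence a Baire space. Suppose it is
nonempty. It is the union of the subsets $\Gamma_n$ defined by
\[
 \omega_{f-w(p,q)}(x;r)\ge r/n\qquad(0<r<1/n).
\]
Each $\Gamma_n$ is closed in $\Gamma$. Indeed, let
$(x_k,f(x_k),p_k,q_k)\in\Gamma_n$ tend to $(x,f(x),p,q)\in\Gamma$, and let
$0<r'<r<1/n$. Eventually $\B(x_k;r')\subset\B(x;r)$, so
\[
 \omega_{f-w(p,q)}(x;r)\ge
 \limsup_k\omega_{f-w(p_k,q_k)}(x_k;r')\ge r'/n,
\]
and we may let $r'\uparrow r$.

Some $\Gamma_n$ is therefore a neighborhood in $\Gamma$ of a point
$(x_0,f(x_0),p,q)$. By inner semicontinuity, choose $p_x,q_x\in\eth f(x)$ with
$p_x\to p$ and $q_x\to q$ as $x\to x_0$. Closedness of the graph gives
$w(p_x,q_x)\notin\eth f(x)$ for $x$ near $x_0$. For $x$ in a sufficiently small
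$f$-neighborhood of $x_0$ we thus have $(x,f(x),p_x,q_x)\in\Gamma_n$ and, by
\eqref{eq:lip},
\[
 \s(f-w(p,q))(x)>\frac1{2n},\qquad (t-1)\,\s(f-p)(x)<\frac1{8n}.
\]
This contradicts Proposition~\ref{prop:extra}.

Hence $p+t(q-p)\in\eth f(x)$ whenever $x\in U$, $p,q\in\eth f(x)$, and $t>1$.
Applying this to the points with parameters $3$ and $2$ gives all parameters
$t<2$ as well. So $\eth f(x)$ is affine. It is closed by \eqref{eq:lip} and
separable by (a).
\end{proof}

\section{Construction and classification}

The construction needs neither completeness nor linear structure. It is
carried out for pseudometrics, which will allow us to exclude unwanted
subgradients. Call a positive function $e$ on a pseudometric space a
\emph{gauge} if the space is a countable union of closed sets on each of which
$e$ is bounded away from zero. Positive continuous functions are gauges, and a
gauge remains one when the pseudometric is increased.

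\begin{lemma}[rounding]\label{lem:round}
Let $(M,\rho)$ be a pseudometric space, $u:M\to\R$ an l.s.c.\ function, $e$ a
gauge, and $0<\varepsilon\le1$. There are an l.s.c.\ function $\psi$ and a
gauge $e'\le\varepsilon$ such that $u-e\le\psi-e'\le\psi\le u$ and, for every
$x\in M$, there is $r(x)\in(0,\varepsilon]$ with
\begin{equation}\label{eq:round}
 \psi(y)-e'(y)\ge\psi(x)-\varepsilon r(x)\qquad(\rho(x,y)\le r(x)).
\end{equation}
\end{lemma}

\begin{proof}
Choose closed sets $Z_i$ covering $M$ and positive integers $m_1<m_2<\cdots$
with $e\ge2^{1-m_i}$ on $Z_i$. Put $k(x):=\min\{m_i\mid x\in Z_i\}$. Each set
$\{k\le m\}$ is closed. Let $\psi(x)$ be the largest element of
$2^{-k(x)}\mathbb Z$ that is strictly smaller than $u(x)$.

For $m\in\mathbb N$ and $a\in2^{-m}\mathbb Z$, the set
$V_{m,a}:=\{k\ge m\}\cap\{u>a\}$ is open. Write $V(x):=V_{k(x),\psi(x)}$, a
neighborhood of $x$. If $y\in V(x)$, then $\psi(x)\in2^{-k(y)}\mathbb Z$ and
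$\psi(x)<u(y)$. Therefore
\begin{equation}\label{eq:dich}
 \psi(y)\ge\psi(x)+2^{-k(y)}\qquad\text{or}\qquad\psi(y)=\psi(x).
\end{equation}
In particular, $\psi$ is l.s.c. Define
\[
 r(x):=\min\{\varepsilon,\tfrac12\dist(x,M\setminus V(x))\},\qquad
 e'(x):=\min\{2^{-k(x)},\varepsilon r(x)/2\}.
\]
Then $\psi-e'\ge u-2^{1-k}\ge u-e$.

Let $\rho(x,y)\le r(x)$, so that $y\in V(x)$. In the first case of
\eqref{eq:dich}, $\psi(y)-e'(y)\ge\psi(x)$. In the second case
$V(y)\subset V(x)$, whence $r(y)\le r(x)+\rho(x,y)/2\le2r(x)$ and
$e'(y)\le\varepsilon r(x)$. This proves \eqref{eq:round}.

Finally, $M$ is covered by the countably many closed sets
\[
 \{k\le m\}\cap\{u\le a+2^{-m}\}\cap
 \{\dist(\cdot,M\setminus V_{m,a})\ge1/j\}
 \qquad(m,j\in\mathbb N,\ a\in2^{-m}\mathbb Z).
\]
On such a set $k=m$, $\psi=a$, and $r\ge\min\{\varepsilon,1/(2j)\}$. Thus $e'$
is a gauge.
\end{proof}

\begin{proposition}[simultaneous criticality]\label{prop:approx}
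Let $(M,d)$ be a metric space and let $\rho_1\le\rho_2\le\dots\le d$ be
pseudometrics. Let $\varphi_n:M\to\R$ be $\rho_n$-continuous, with every term
of $(\varphi_n)$ repeated infinitely often. Let $g:M\to\R$ be
$\rho_1$-l.s.c., and let $\eta:M\to(0,\infty)$ be $\rho_1$-continuous. Then
there are $f:M\to\R$ and $\rho_n$-l.s.c.\ functions $g_n$ such that, for all
$n\ge1$,
\[
 g-\eta\le f\le g,\qquad g_n-1/n\le f\le g_n,\qquad
 \s(f-\varphi_n)\equiv0\ \text{ on }(M,d).
\]
\end{proposition}

\begin{proof}
Start with $g_0:=g$ and $e_0:=\eta$. At stage $n$ apply Lemma~\ref{lem:round}
with $\rho=\rho_n$, $u=g_{n-1}-\varphi_n$, $e=e_{n-1}$, and
$\varepsilon=1/n$. Set $g_n:=\psi+\varphi_n$, $e_n:=e'$, and $r_n:=r$. The
intervals $[g_n(x)-e_n(x),g_n(x)]$ are nested and have length at most $1/n$.
Let $f(x)$ be their common point. If $d(x,y)\le r_n(x)$, then \eqref{eq:round}
gives
\[
 (f-\varphi_n)(y)\ge(g_n-e_n-\varphi_n)(y)
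 \ge(g_n-\varphi_n)(x)-\frac{r_n(x)}n
 \ge(f-\varphi_n)(x)-\frac{r_n(x)}n .
\]
Since $r_n(x)\to0$ and each $\varphi_n$ recurs, the last assertion follows.
\end{proof}

\begin{theorem}[realization]\label{thm:real}
Let $X$ be a normed space, $K\subset X^*$ a closed separable linear subspace,
and $\eta>0$. There is $f:X\to[-\eta,0]$ such that
\[
 \s(f-w)(x)=\dist(w,K)\qquad(x\in X,\ w\in X^*).
\]
In particular, $\eth f\equiv K$.
\end{theorem}

\begin{proof}
Let $(p_n)$ be dense in $K$, with every term repeated infinitely often. Put
\[
 E_n:=\operatorname{span}\{p_1,\dots,p_n\},\quad
 Y_n:=\bigcap_{i\le n}\ker p_i,\quad
 \rho_n(x,y):=\sup_{p\in E_n\cap B_{X^*}}\langle x-y,p\rangle .
\]
Apply Proposition~\ref{prop:approx} with $g=0$ and $\varphi_n=p_n$. By
\eqref{eq:lip}, $\s(f-w)\le\dist(w,K)$ everywhere.

A $\rho_n$-l.s.c.\ function takes equal values at points of $\rho_n$-distance
zero. Thus $g_n$ is invariant under translations by $Y_n$, and
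\begin{equation}\label{eq:cyl}
 |f(x+y)-f(x)|\le1/n\qquad(x\in X,\ y\in Y_n).
\end{equation}
The annihilator of $Y_n$ is $E_n$, so the Hahn--Banach theorem gives
$\|w|_{Y_n}\|=\dist(w,E_n)\ge\dist(w,K)$. Hence, for every $r>0$,
\[
 \omega_{f-w}(x;r)\ge
 \sup_{y\in Y_n,\ \|y\|\le r}\bigl(f(x)-f(x+y)+\langle y,w\rangle\bigr)
 \ge r\dist(w,K)-1/n .
\]
Letting $n\to\infty$ with $r$ fixed proves the reverse inequality.
\end{proof}

\begin{theorem}[classification of constant cores]\label{thm:main}
Let $X$ be a Banach space. For a nonempty set $K\subset X^*$, the following
are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K$ is a closed separable affine subspace.
\item There is $f:X\to\R$ with $\eth f(x)=K$ for every $x\in X$.
\item There are $f:X\to\Rbar$ and $x\in X$ such that $\eth f$ is continuous on
an open neighborhood of $x$ and $\eth f(x)=K$.
\end{enumerate}
\end{theorem}

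\begin{proof}
For (i)$\Rightarrow$(ii), take $p\in K$, apply Theorem~\ref{thm:real} to
$K-p$, and add $p$ to the resulting function. The implication
(ii)$\Rightarrow$(iii) is immediate, and (iii)$\Rightarrow$(i) is
Theorem~\ref{thm:rigid}(b).
\end{proof}

\begin{corollary}[maximal cores]
For a Banach space $X$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X^*$ is separable.
\item Every l.s.c.\ function $g:X\to\R$ is a uniform limit of functions $f$
with $\eth f\equiv X^*$.
\item Some function satisfies $\eth f=X^*$ on a nonempty open set.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i)$\Rightarrow$(ii), use Proposition~\ref{prop:approx} with every
$\rho_n$ equal to the norm metric and $(\varphi_n)$ dense in $X^*$, and recall
that the core is closed. Clearly (ii) implies (iii), and (iii) implies (i) by
Theorem~\ref{thm:rigid}(a).
\end{proof}

The affine structure disappears if one prescribes only the subgradients shared
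by all points.

\begin{theorem}[common subgradients]\label{thm:common}
A subset $S$ of the dual of a Banach space $X\ne\{0\}$ equals
$\bigcap_{x\in X}\eth f(x)$ for some $f:X\to\R$ if and only if $S$ is closed
and separable.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:lip} and Proposition~\ref{prop:cover}. For
$S=\emptyset$ take $f=-\|\cdot\|$. Otherwise let $(p_n)$ be dense in $S$, with
every term repeated infinitely often. Put $\mu_n:=1+\max_{j\le n}\|p_j\|$,
$r_1:=+\infty$, $r_2:=1$, and $r_{n+1}:=r_n/(2n\mu_{n+1})$ for $n\ge2$. Define
$g(0):=0$ and
\[
 g(x):=\min\{\langle x,p_n\rangle\mid r_{n+1}\le\|x\|\le r_n\}
 \qquad(x\ne0).
\]
This function is l.s.c.\ on $X\setminus\{0\}$. For $n\ge2$, both $|g|$ and
$|p_n|$ are at most $r_n/(2n)$ on $\B(0;r_{n+1})$. Hence $|g-p_n|\le r_n/n$ on
$\B(0;r_n/2)$, which gives $S\subset\eth g(0)$. On each sphere centered at $0$
we have $g\le p_n$ for some $n$, so $\omega_{g-w}(0;r)\ge r\dist(w,S)$ for all
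$w$ and $r$. Thus $\eth g(0)=S$.

Apply Proposition~\ref{prop:approx} on $X\setminus\{0\}$ with the norm metric,
$\varphi_n=p_n$, and $\eta(x)=\|x\|^2$, and put $f(0):=0$. Then
$S\subset\eth f(x)$ for $x\ne0$, while $|f-g|\le\|\cdot\|^2$ gives
$\eth f(0)=S$.
\end{proof}

\section{Comparisons, examples, and applications}

\subsection{Fr\'echet subgradients and continuous functions}

The freedom to choose the radii is essential in Theorem~\ref{thm:real}.
Suppose that $p\ne q$ were Fr\'echet subgradients of $f$ everywhere. On a line
where $p-q$ is nonconstant, every point would be a strict local minimizer of
$f-(p+q)/2$. But a function on a line has only countably many such points.

Discontinuity of $f$ is also essential. If $f$ is continuous and
$p\in\eth f(x)$ for all $x$ in an open ball, then the upper right Dini
derivative of $f-p$ is nonnegative in every direction there. By Dini's
monotonicity theorem, $f-p$ is constant on the ball, and the core is $\{p\}$.

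\begin{example}[weak-star closedness and completeness]
Theorem~\ref{thm:real} gives a function on $\ell_1$ whose core is identically
$c_0\subset\ell_\infty$, so a constant core need not be weak-star closed. No
function on $\ell_1$ has core identically $\ell_\infty$.

Such a function does exist on the dense subspace $c_{00}$ of finitely
supported sequences. Take $f_0:c_{00}\to[-1/2,0]$ with $\eth f_0\equiv c_0$.
Let $\nu(x)$ be the largest index in the support of $x$, with $\nu(0)=0$, and
put $f:=f_0+\nu$. Fix $x$ and $p\in\ell_\infty$, and let $p'\in c_0$ be the
truncation of $p$ at $\nu(x)$. For $y$ near $x$ we have $\nu(y)\ge\nu(x)$. If
the inequality is strict, then $f(y)\ge f(x)+1/2$. Otherwise $f-p$ and
$f_0-p'$ have the same increment from $x$ to $y$. Hence
$\s(f-p)(x)\le\s(f_0-p')(x)=0$. Completeness therefore cannot be omitted from
Theorem~\ref{thm:main}.
\end{example}

\subsection{Uniform core balls}

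By \cite[Definition~23]{V} and the Hahn--Banach theorem, $f$ has a uniform
$\alpha$-core ball at $x$ exactly when there are positive $\varepsilon_n\to0$
and $\delta_n$, with $\varepsilon_n/\delta_n\to0$, such that
\begin{equation}\label{eq:unif}
 f(x)+\alpha\|y\|\le f(x+y)+\varepsilon_n\qquad(\|y\|<\delta_n).
\end{equation}
The final section of \cite{V} asks for conditions that lead from the pointwise
core to this uniform property. The next result shows that the size of the
core, even at all points, is not sufficient.

\begin{proposition}
If $X$ is infinite-dimensional and $X^*$ is separable, there is a bounded
function with $\eth f\equiv X^*$ that has no uniform $\alpha$-core ball at any
point, for any $\alpha>0$.
\end{proposition}

\begin{proof}
Take the function constructed in Theorem~\ref{thm:real} for $K=X^*$. Every
$Y_n$ is nonzero, so \eqref{eq:cyl} gives $\inf_{\|y\|=r}f(x+y)\le f(x)$ for
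all $x$ and $r>0$. With $r=\delta_n/2$, inequality \eqref{eq:unif} would force
$\varepsilon_n/\delta_n\ge\alpha/2$.
\end{proof}

\subsection{Smooth cores}

Theorem~\ref{thm:rigid} shows that a continuous core with nonempty values is a
field of affine subspaces. For smooth fields in finite dimensions, the
remaining obstruction is integrability.

\begin{theorem}[Frobenius criterion]\label{thm:frob}
Let $D$ be a $C^\infty$ distribution of constant rank and $\alpha$ a
$C^\infty$ one-form on an open set $U\subset\R^m$. Put
$T(x):=\alpha(x)+D(x)^\perp$. Every point of $U$ has a neighborhood on which
$T=\eth f$ for some $f$ if and only if $D$ is involutive and $d\alpha$
vanishes on $D\times D$.
\end{theorem}

\begin{proof}
The condition $\s F(x)=0$ is preserved by bi-Lipschitz changes of variable and
by adding terms of order $o(\|\cdot-x\|)$. Hence the core transforms as a set
of covectors under diffeomorphisms, and $\eth(f+g)=\eth f+dg$ for smooth $g$.

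Assume the two integrability conditions. The Frobenius theorem gives local
coordinates in which $D$ is constant. The Poincar\'e lemma with parameters
gives a smooth $g$ with $dg=\alpha$ on $D$. Adding $g$ to a function with
constant core $D^\perp$ produces $T$.

Conversely, suppose $\eth f=T$ on an open set. Let $V$ be a smooth, nowhere
vanishing local section of $D$. Choose coordinates with $V=\partial_1$ and a
smooth $g$ with $\partial_1g=\alpha(V)$. All core subgradients of $f-g$, and
hence all its Fr\'echet subgradients, annihilate $\partial_1$. An l.s.c.\
function on an open convex subset of $\R^m$ is nonincreasing in a direction
$v$ if all its Fr\'echet subgradients $p$ satisfy $\langle v,p\rangle\le0$
\cite{CSW}. Thus $f-g$ is locally independent of the first coordinate. In
other words, the graph of $f$ is invariant under the local flow of
$(V,\alpha(V))$.

Now let $V,V'$ belong to a local frame of $D$, and put
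$\beta:=V(\alpha(V'))-V'(\alpha(V))$. The classical commutator formula for the
two lifted flows gives points $x_\tau$ with
\[
 x_\tau=x+\tau[V,V'](x)+o(\tau),\qquad
 f(x_\tau)=f(x)+\tau\beta(x)+o(\tau)\qquad(\tau\downarrow0).
\]
If $\beta(x)<\langle[V,V'](x),p\rangle$, these points show that
$\s(f-p)(x)>0$. Interchanging $V$ and $V'$, we conclude that
$\langle[V,V'](x),p\rangle=\beta(x)$ for every $p\in\alpha(x)+D(x)^\perp$.
Hence $[V,V'](x)\in D(x)$ and $d\alpha(V,V')=\beta-\alpha([V,V'])=0$.
\end{proof}

\section{Conclusion and further directions}

Any closed separable set of functionals can serve as core subgradients at all
points at once. When no other subgradients are allowed, a nonempty such set
must be an affine subspace, and this is the only additional restriction. The
proof of Theorem~\ref{thm:frob} shows that constant cores are also the local
models of smooth cores in finite dimensions, up to changes of coordinates and
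addition of smooth functions.

Two questions are left open. The first is to decide which merely continuous
fields of affine subspaces are cores, since the brackets used in
Theorem~\ref{thm:frob} are then unavailable. The second concerns the cores
$\eth_d$ that \cite{V} associates with other compatible metrics.
Proposition~\ref{prop:approx} places any countable set of functionals in
$\eth_df(x)$ for all $x$. The rigidity proofs use the norm, however, and the
possible constant values of $\eth_d$ remain to be determined.

\end{document}
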